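# AVERAGED MINIMUM TIME UNDER A BOUND ON THE DIVERGENCE: AN EXACT FORMULA

Claude

*Autonomous unpublished manuscript*

**Abstract.** A crowd, uniformly distributed in a bounded Lipschitz domain of $\mathbb R^d$, $d\ge2$, is evacuated by a time-dependent Lipschitz velocity field. The field is a selection of a Lipschitz convex differential inclusion, leaves the target invariant, and has divergence at most $L$. We assume that the classical minimum time function $T$ is finite and that some smooth field satisfies the constraints strictly. We then compute the infimum of the averaged exit time exactly, through volume-minus-perimeter problems in the superlevel sets of $T$. A single sequence of smooth fields asymptotically minimizes the remaining mass at all times. The value is $1/L$ precisely when $L$ does not exceed a Cheeger constant. For speed at most one, in a smooth domain or a convex polytope, the excess over the unconstrained value is $cL^{-2}+o(L^{-2})$, where $c$ is an explicit integral over the cut locus.

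**Mathematics Subject Classification.** 34A60, 49J15, 49Q20.

**Keywords and phrases.** Time-optimal control, continuity equation, differential inclusions, Cheeger constant, max-flow min-cut.

## 1. Introduction

A large population of agents is often described by a measure $\mu_t$ solving a controlled continuity equation
$$\partial_t\mu_t+\operatorname{div}(v_t\mu_t)=0,\qquad v_t(x)\in F(x).$$
In evacuation problems one wants to drive the mass into a target $S$, and a natural cost is the average of the individual arrival times.

Cavagnari, Marigonda and Piccoli [3] studied this cost for Borel fields $v_t$ and an invariant target. They showed that the optimal value is $\int T\,d\mu_0$, where $T$ is the classical minimum time function. Their optimal evolution lets every agent follow a shortest route, so it tears the crowd apart wherever two such routes compete. Under a Lipschitz field, in contrast, some agents may never arrive, although the averaged time can still be finite.

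We ask what the averaged minimum time becomes when **the crowd may dilute only at a bounded rate**, that is, when $\operatorname{div}v_t\le L$. Compression is left free. The constraint couples the agents, and they can no longer be optimized one by one.

The answer is explicit. Let $d\ge2$, and let $\mu_0$ be uniform on a bounded Lipschitz domain $\Omega=\mathbb R^d\setminus S$. Let $F$ be Lipschitz with compact convex values, and let $T$ be finite. Suppose that some smooth field satisfies the constraints strictly; this holds for every $L>0$ if $0\in\operatorname{int}F(x)$ on $\overline\Omega$. Then the infimum over time-dependent Lipschitz fields leaving $S$ invariant is
$$\tau^L=\frac1L+\frac1{|\Omega|}\int_0^\infty\ \sup_{E\subseteq\{T>s\}}\Big(|E|-\frac1L P_F(E)\Big)\,ds, \tag{1.1}$$
where $P_F$ is the perimeter associated with $F$. We also determine the least possible remaining mass at each time, and show that all these infima are approached by the same smooth fields. When $F$ is the unit ball and $\Omega$ is smooth or a convex polytope, we deduce the sharp coefficient of $L^{-2}$ in $\tau^L-\int T\,d\mu_0$.

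The lower bound comes from Liouville's formula. The harder part is the matching construction. A stationary flow carries a background of density proportional to $e^{-Lt}$. The mass in excess of this background is collected in small clumps. Each clump then crosses the background along a nearly time-optimal path, carried by a divergence-free perturbation. The resulting fields depend on time and compress strongly. We make no claim for autonomous fields, for two-sided bounds on the divergence, or for $d=1$.

Several earlier works are close to ours. Duprez, Morancey and Rossi [4, 5] study controllability and minimal time for the continuity equation with localized Lipschitz controls. The device of concentrating mass before moving it appears in their work. Kunisch and Vásquez-Varas [9] construct nearly optimal smooth feedbacks for infinite horizon problems with nonsmooth value function. In these works no bound on the divergence is prescribed.

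The stationary link between bounded vector fields and the Cheeger constant is the continuous max-flow min-cut theorem of Strang [15] and Nozawa [13]; see also [7]. Our Lemma A.3 uses their duality and coarea argument. Optimality at all times is the analogue of the earliest arrival property of network flows [6, 12]. The surface density $\sin\theta-\theta\cos\theta$ found in Section 4 is, up to a factor, the micromagnetic wall energy of Rivière and Serfaty [14]. To our knowledge, formula (1.1) is new even for unit speed in a square.

Section 2 fixes notation and assumptions. Section 3 states the problem and the main theorem, proves the lower bound, and gives consequences and examples. Section 4 treats large $L$. The construction of nearly optimal fields is in Appendix A.

## 2. Preliminaries and notation

We refer to [1] for functions of bounded variation. We write $|E|$ for Lebesgue measure. For a set $E$ of finite perimeter, $\partial^*E$ is its reduced boundary and $n_E$ its outer normal.

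Let $S\subseteq\mathbb R^d$ be closed and $\Omega:=\mathbb R^d\setminus S$. Given $F:\overline\Omega\rightrightarrows\mathbb R^d$, let $T(x)$ be the infimum of the times in which a solution of $\dot\gamma\in F(\gamma)$, $\gamma(0)=x$, reaches $S$. We put $T=0$ on $S$ and
$$\Omega_s:=\{x\in\Omega:T(x)>s\},\qquad s\in\mathbb R.$$

**Definition 2.1** (Standing assumptions). Throughout the paper $L>0$, and the following hold.

- $(H_0)$ $d\ge2$, and $\Omega$ is nonempty and bounded, with Lipschitz boundary.
- $(H_1)$ $F$ has nonempty compact convex values and is Lipschitz for the Hausdorff distance, and $T$ is finite on $\Omega$.
- $(H_2)$ There are $w\in C_c^\infty(\mathbb R^d;\mathbb R^d)$ and $c_0>0$ such that $w(x)\in\operatorname{int}F(x)$ and $\operatorname{div}w(x)<L$ for all $x\in\overline\Omega$, and $w\cdot n_\Omega\ge c_0$ a.e. on $\partial\Omega$.

**Remark 2.2.** If $0\in\operatorname{int}F(x)$ on $\overline\Omega$, then $T$ is finite and $(H_2)$ holds for every $L>0$: take a small multiple of a smooth field transversal to $\partial\Omega$. Drifts are also allowed. Suppose that $\partial\Omega$ is $C^1$, each $F(x)$ has interior points, and $\max_{e\in F(x)}e\cdot n_\Omega(x)>0$ on $\partial\Omega$. Then a partition of unity gives $(H_2)$ for all large $L$.

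**Definition 2.3** (Perimeter and Cheeger constant). Let $H(x,p):=\max_{e\in F(x)}e\cdot p$. For $E\subseteq\Omega$ of finite perimeter in $\mathbb R^d$, set
$$P_F(E):=\int_{\partial^*E}H(x,n_E)\,d\mathcal H^{d-1}.$$
With $E$ ranging over such sets, define
$$g_L(s):=\sup_{E\subseteq\Omega_s}\big(L|E|-P_F(E)\big),\qquad h_F(\Omega):=\inf_{|E|>0}\frac{P_F(E)}{|E|}.$$

The function $g_L$ is nonnegative and nonincreasing. Let $z$ be a Lipschitz selection of $F$ with $\operatorname{div}z\le L$ in $\Omega$. The Gauss–Green formula gives $L|E|-P_F(E)\le\int_E(L-\operatorname{div}z)\,dx$, and hence
$$g_L(s)\le\int_{\Omega_s}(L-\operatorname{div}z)\,dx. \tag{2.1}$$
Taking $z=w$, we find $g_L<L|\Omega|$. By Lemma A.2, $T$ is continuous, so $g_L$ vanishes for large $s$.

## 3. A time-optimal control problem with bounded dilution

**Definition 3.1** (Admissible feedbacks). A *feedback* is a Borel map $v:[0,\infty)\times\mathbb R^d\to\mathbb R^d$ that is bounded and Lipschitz in $x$, uniformly for $t$ in bounded sets. Its flow from time $r$ to time $t$ is denoted by $X_{r,t}$. The feedback is *admissible* if

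1. for a.e. $t$, we have $v_t(x)\in F(x)$ for all $x\in\Omega$ and $\operatorname{div}v_t\le L$ a.e. in $\Omega$;
2. $X_{r,t}(S)\subseteq S$ whenever $r\le t$.

Let $\mu_0$ be the normalized Lebesgue measure on $\Omega$. For admissible $v$, put
$$T_v(x):=\inf\{t\ge0:X_{0,t}(x)\in S\},\qquad N_v(t):=|\{T_v>t\}|.$$
The constrained and unconstrained averaged minimum times are
$$\tau^L:=\inf_{v\text{ admissible}}\int T_v\,d\mu_0,\qquad \tau:=\int T\,d\mu_0.$$

**Remark 3.2.** Condition (2) replaces the strong invariance of $S$ assumed in [3]. In the language of that paper, $T_v$ is the smallest clock-function compatible with $v$. The associated clock-trajectory has mass $|\Omega|^{-1}\int_t^\infty N_v$ at time $t$.

**Proposition 3.3** (Mass balance). *Let $v$ be admissible, and set $A_{r,t}:=\{x:X_{r,t}(x)\in\Omega\}$ for $0\le r\le t$. Then $\Omega_{t-r}\subseteq A_{r,t}\subseteq\Omega$, and*
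$$N_v(t)=e^{-Lt}|\Omega|+\int_0^te^{-Lr}\int_{A_{r,t}}(L-\operatorname{div}v_r)\,dx\,dr. \tag{3.1}$$

*Proof.* Invariance of $S$ gives $A_{r,t}\subseteq\Omega$ and $A_{0,t}=\{T_v>t\}$. If $X_{r,t}(x)\in S$, then $T(x)\le t-r$, which is the other inclusion. Since $A_{r,t}=X_{t,r}(\Omega)$, Liouville's formula gives, for a.e. $r$,
$$\frac{d}{dr}\big(e^{-Lr}|A_{r,t}|\big)=-e^{-Lr}\int_{A_{r,t}}(L-\operatorname{div}v_r)\,dx.$$
Integrate over $[0,t]$. ∎

**Theorem 3.4** (Optimal evacuation). *Assume $(H_0)$–$(H_2)$, and define*
$$M_L(t):=e^{-Lt}|\Omega|+\int_0^te^{-L(t-s)}g_L(s)\,ds.$$

1. *Every admissible feedback satisfies $N_v(t)\ge M_L(t)$ for all $t\ge0$.*
2. *There are admissible feedbacks $v^k\in C^\infty([0,\infty)\times\mathbb R^d;\mathbb R^d)$ such that $N_{v^k}\to M_L$ uniformly on $[0,\infty)$ and in $L^1(0,\infty)$.*

*In particular,*
$$\tau^L=\frac1L+\frac1{L|\Omega|}\int_0^\infty g_L(s)\,ds. \tag{3.2}$$

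*Proof of (1) and (3.2).* The integrand in (3.1) is nonnegative. By the inclusion $\Omega_{t-r}\subseteq A_{r,t}$ and (2.1), the inner integral is at least $g_L(t-r)$ for a.e. $r$. This proves (1). Formula (3.2) follows from (1) and (2), because $\int_\Omega T_v\,dx=\int_0^\infty N_v\,dt$. ∎

Part (2) is proved at the end of Appendix A.

**Corollary 3.5** (Optimal law and Cheeger threshold). *Assume $(H_0)$–$(H_2)$.*

1. *Along any minimizing sequence for $\tau^L$, the law of $T_v$ under $\mu_0$ converges to the law of $Y_1+Y_2$. Here $Y_1,Y_2\ge0$ are independent, $Y_1$ is exponential with rate $L$, and $\mathbb P(Y_2>s)=g_L(s)/(L|\Omega|)$ for a.e. $s>0$.*
2. *We have $\tau^L\ge1/L$, with equality if and only if $L\le h_F(\Omega)$.*
3. *We have $\tau^L\to\tau$ as $L\to\infty$.*

*Proof.* Along a minimizing sequence, $N_v\to M_L$ in $L^1$ by Theorem 3.4. Since $M_L(t)=|\Omega|\,\mathbb P(Y_1+Y_2>t)$, (1) follows.

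If $L\le h_F(\Omega)$, then $g_L\equiv0$. Otherwise some $E\subseteq\Omega$ has $L|E|>P_F(E)$. Flow $E$ backward along $w$ for a short time. The strict inequality persists, and the new set is relatively compact in $\Omega$ by Lemma A.2. It therefore lies in some $\Omega_s$ with $s>0$, and $g_L>0$ on $[0,s]$. This proves (2).

For (3), use (2.1) with $z=w$ as an upper bound, and finite unions of balls in $\Omega_s$ as competitors. This gives $g_L(s)/L\to|\Omega_s|$, and dominated convergence concludes. ∎

**Remark 3.6** (Other initial densities). Let $\mu_0$ have a density $\varrho$ that is smooth and positive on $\overline\Omega$, and impose $\operatorname{div}(\varrho v_t)\le L\varrho$. Extend $\varrho$ to a smooth positive function, constant outside a compact set. The diffeomorphism $x\mapsto(\int_0^{x_1}\varrho(s,x')\,ds,\,x')$ has Jacobian $\varrho$ and reduces this problem to the uniform one. Hence Theorem 3.4 holds with volume, perimeter and the divergence in $(H_2)$ weighted by $\varrho$.

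### 3.1. Examples

Let $F\equiv\overline{B(0,1)}$, so that $T=\operatorname{dist}(\cdot,S)$ and $P_F$ is the usual perimeter.

**Example 3.7** (Ball). Let $\Omega=B(0,R)$. By the isoperimetric inequality, for $0\le s<R$,
$$g_L(s)=|B(0,1)|\,(R-s)^{d-1}\big(L(R-s)-d\big)^+.$$
Thus $\tau^L=1/L$ for $L\le d/R$, and
$$\tau^L=\frac R{d+1}+\frac{d^d}{(d+1)R^dL^{d+1}}\qquad\text{for }L\ge d/R.$$
For any other $\Omega$ of the same volume, the Brunn–Minkowski inequality gives $|\Omega_s|\le|B(0,R-s)|$. So the ball maximizes $g_L$, and hence $\tau^L$, for every $L$.

**Example 3.8** (Square). Let $\Omega=(0,1)^2$. Then $\Omega_s$ is a square of side $a=1-2s$, with Cheeger constant $(2+\sqrt\pi)/a$ [8]. For $L$ above this constant, the supremum defining $g_L(s)$ is attained by the union of the discs of radius $1/L$ contained in $\Omega_s$ [10]. Its value is $((La-2)^2-\pi)/L$. Hence $\tau^L=1/L$ for $L\le2+\sqrt\pi$, and
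$$\tau^L=\frac16+\frac{4-\pi}{2L^2}+\frac{\pi^{3/2}+3\pi-4}{3L^3}\qquad\text{for }L\ge2+\sqrt\pi.$$

## 4. The cost of the cut locus

The two examples decay at different rates, and the next theorem explains why. Let $\Sigma$ be the set of points $x\in\Omega$ having exactly two nearest points in $S$. Let $2\theta(x)\in(0,\pi]$ be the angle at $x$ between the directions to these points.

**Theorem 4.1** (Sharp asymptotics). *Let $d\ge2$ and $F\equiv\overline{B(0,1)}$. Let $\Omega$ be a bounded $C^\infty$ domain or the interior of a convex polytope. Then*
$$\lim_{L\to\infty}L^2(\tau^L-\tau)=\frac1{|\Omega|}\int_\Sigma(\sin\theta-\theta\cos\theta)\,d\mathcal H^{d-1}.$$

*Proof.* Put $b:=-\nabla T$. For Lipschitz $z$ we have $\int_\Omega T(L-\operatorname{div}z)=L\int_\Omega T-\int_\Omega z\cdot b$. Therefore (2.1), Lemma A.3 and (3.2) give
$$L|\Omega|(\tau^L-\tau)=\mathcal E(L):=\inf\Big\{\int_\Omega(1-z\cdot b)\,dx:\ z\text{ Lipschitz},\ |z|\le1,\ \operatorname{div}z\le L\Big\}.$$
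We must find the limit of $L\mathcal E(L)$.

In this proof we extend $T$ to a neighborhood of $\overline\Omega$ differently. In the smooth case we use the signed distance, and for a polytope the minimum of the affine functions defining the facets. The extension is semiconcave, so $b\in BV$ near $\overline\Omega$, and $|b|=1$ a.e.

There is a compact $\mathcal H^{d-1}$-null set $\Sigma_0$ such that each point of $\overline\Omega\setminus\Sigma_0$ lies in a ball $U$ of one of two types:

- (a) $T$ is smooth near $\overline U$;
- (b) $\overline U\subset\Omega$, and near $\overline U$ we have $T=\min\{T_1,T_2\}$, with $T_i$ smooth, $|\nabla T_i|=1$ and $\nabla T_1\ne\nabla T_2$.

This is elementary for polytopes. For smooth domains it follows from [2, Thm. 2.2]: outside a set of Hausdorff dimension at most $d-2$, every cut point has exactly two minimizing segments, both nonfocal.

Fix $\varepsilon>0$. Since $|Db|(\Sigma_0)=0$, there is an open $U_0\supseteq\Sigma_0$ with $|Db|(U_0)<\varepsilon$. Take a finite smooth partition of unity $\chi_0,\chi_1,\dots$ on $\overline\Omega$, with $\chi_0$ supported in $U_0$ and every other $\chi_j$ supported in a ball of type (a) or (b). Set
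$$c_j:=\int_\Sigma\chi_j(\sin\theta-\theta\cos\theta)\,d\mathcal H^{d-1}.$$
Then $c_j=0$ for type (a). Also $c_0\le\varepsilon$, since the jump of $b$ across $\Sigma$ has size $2\sin\theta$. Below, the constants in $O(\cdot)$ do not depend on $L$.

In a ball of type (b), write
$$-\nabla T_1=m+n\sin\theta,\qquad-\nabla T_2=m-n\sin\theta,$$
where $|n|=1$, $m\perp n$ and $|m|=\cos\theta$. The functions $m$, $n$, $\sin\theta$ are smooth, and $\cos\theta$ is Lipschitz. Put $y:=(T_2-T_1)/(2\sin\theta)$. In this ball,
$$\Sigma=\{y=0\},\qquad\nabla y=n+O(|y|),\qquad b=m+\operatorname{sgn}(y)\,n\sin\theta.$$
Let $Q_L:=\{L|y|<\sin\theta\}$, a layer of volume $O(1/L)$. Define
$$\Phi(x,s):=1-|s|\sin\theta-\cos\theta\sqrt{1-s^2}\quad\text{for }|s|\le\sin\theta,$$
and $\Phi:=0$ otherwise. This function is nonnegative and Lipschitz. Direct computation gives
$$|b+n\,\partial_s\Phi|=\frac{\cos\theta}{\sqrt{1-s^2}}\quad\text{a.e. in }Q_L,\text{ at }s=Ly, \tag{4.1}$$
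and
$$\int_{-\sin\theta}^{\sin\theta}\Phi\,ds=\frac12\int_{-\sin\theta}^{\sin\theta}\Big(1-\frac{\cos\theta}{\sqrt{1-s^2}}\Big)ds=\sin\theta-\theta\cos\theta. \tag{4.2}$$

**Claim 1.** $\liminf L\mathcal E(L)\ge\sum_{j\ge1}c_j$.

*Proof of Claim 1.* Let $z$ be a competitor, and let $\chi_j$ be of type (b). The function $\varphi:=L^{-1}\chi_j\Phi(x,Ly)$ is nonnegative, Lipschitz and compactly supported in $\Omega$. Hence $\int(L\varphi+z\cdot\nabla\varphi)\ge0$. In $Q_L$ we have $\nabla\varphi=\chi_j\,n\,\partial_s\Phi+O(1/L)$. Using $1-z\cdot b\ge0$ and (4.1), we obtain, with $s=Ly$,
$$\begin{aligned}\int_\Omega\chi_j(1-z\cdot b)&\ge\int_{Q_L}\chi_j\big(1-z\cdot(b+n\,\partial_s\Phi)-\Phi\big)-O(L^{-2})\\&\ge\int_{Q_L}\chi_j\Big(1-\frac{\cos\theta}{\sqrt{1-s^2}}-\Phi\Big)-O(L^{-2}).\end{aligned}$$
By the coarea formula and (4.2), the last expression is $c_j/L+o(1/L)$. Sum over the indices of type (b); the other terms are nonnegative. ⋄

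**Claim 2.** $\limsup L\mathcal E(L)\le\sum_{j\ge1}c_j+C\varepsilon$, with $C$ depending only on $d$.

*Proof of Claim 2.* Near each $\operatorname{supp}\chi_j$ we construct a Lipschitz field $z_j$ with $|z_j|\le1$ and $\operatorname{div}z_j\le L+O(1)$. For type (a), take $z_j=b$.

For type (b), fix $\varepsilon'>0$ and a smooth function $\beta$ with values in $[0,1]$, vanishing near $0$ and equal to $1$ on $[\varepsilon',1]$. Take $z_j=b$ outside $Q_L$. In $Q_L$, with $s=Ly$, take
$$z_j:=sn+m+\beta(|m|)\big(\sqrt{1-s^2}-|m|\big)\frac m{|m|}.$$
The two definitions agree where $|s|=\sin\theta$, and $|z_j|\le1$. Since $m\perp n$, in $Q_L$ we have
$$\operatorname{div}z_j=L\,\partial_sz_j\cdot\nabla y+O(1)=L+O(1).$$
Moreover $1-z_j\cdot b\le\Phi+\varepsilon'$ there. By (4.2),
$$\limsup_{L\to\infty}L\int\chi_j(1-z_j\cdot b)\le c_j+2\varepsilon'\,\mathcal H^{d-1}(\Sigma\cap\operatorname{supp}\chi_j).$$
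Choose $\varepsilon'$ so that the last terms add up to at most $\varepsilon$.

For $j=0$, let $\omega$ be a standard mollifier and $A:=\|\nabla\omega\|_{L^1}$. Take $z_0:=b*\omega_{A/L}$. Then $\operatorname{div}z_0\le L$, and for large $L$
$$\int\chi_0(1-z_0\cdot b)\le\int\chi_0|b-z_0|\le\frac AL|Db|(U_0)\le\frac{A\varepsilon}L.$$

The field $z:=\sum_j\chi_jz_j$ has $|z|\le1$ and $\operatorname{div}z\le L+C_1$, with $C_1$ independent of $L$. It is a competitor for $\mathcal E(L+C_1)$, and its cost is the sum of the local costs. ⋄

Letting $\varepsilon\to0$ in the two claims proves the theorem. ∎

## Appendix A. Technical results

Assume $(H_0)$–$(H_2)$. Fix $\eta_0\in(0,c_0)$ such that $B(w(x),\eta_0)\subseteq F(x)$ on $\overline\Omega$, and set
$$\mathcal G:=\{(x,e):x\in\Omega,\ e\in\operatorname{int}F(x)\}\cup\{(x,e):|e-w(x)|<\eta_0\}.$$
This set is open. Its fibre is $\operatorname{int}F(x)$ over $x\in\Omega$ and $B(w(x),\eta_0)$ over $x\in S$, so all its fibres are convex.

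A Lipschitz curve $\gamma$ is *strict* if $(\gamma,\dot\gamma)$ lies a.e. in a compact subset of $\mathcal G$. A feedback $v$ is *strict* if there are a neighborhood $U$ of $\overline\Omega$ and a compact $\mathcal K\subset\mathcal G$ such that, for a.e. $t$, the graph of $v_t|_U$ lies in $\mathcal K$ and $\operatorname{div}v_t\le L$ a.e. in $U$.

**Lemma A.1** (Invariance and smoothing).

1. *A smooth feedback with $|v_t-w|<\eta_0$ on $\partial\Omega$ leaves $S$ invariant.*
2. *A strict feedback $v$ is admissible. Given $t^*>0$, there are smooth admissible feedbacks $v^k$, equal to $w$ near $t=0$ and $t=t^*$, whose flows converge to that of $v$, locally uniformly for times in $[0,t^*]$. Moreover $N_{v^k}\to N_v$ pointwise on $[0,t^*]$.*

*Proof.* (1) We have $v_t\cdot n_\Omega>0$ a.e. on $\partial\Omega$. So $\int_\Omega\varrho_t$ is nonincreasing for every smooth solution $\varrho\ge0$ of the continuity equation. Taking data supported in $\operatorname{int}S$ gives $X_{r,t}(\operatorname{int}S)\subseteq S$. Since $S=\overline{\operatorname{int}S}$, the assertion follows.

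(2) Extend $v$ by $w$ to negative times and mollify in $(t,x)$. For a small mollification radius, the result $\tilde v$ has divergence at most $L$ on $\overline\Omega$. Its graph over $\overline\Omega$ lies in $\mathcal G$, because $\mathcal G$ is open with convex fibres. The same holds for $w+\chi(t)(\tilde v-w)$, where $\chi\in C_c^\infty((0,t^*);[0,1])$. These fields are admissible by (1).

Let the radius tend to $0$ and $\chi\uparrow1$. The flows converge by Gronwall's inequality. Invariance passes to the limit because $S$ is closed. The convergence of $N_{v^k}(t)$ follows because $|\partial\Omega|=0$ and $X_{0,t}$ is bi-Lipschitz. ∎

**Lemma A.2** (Nearly optimal strict curves). *The flow $W_t$ of $w$ maps $S$ into $\operatorname{int}S$ for $t>0$, and $T$ is continuous. For all $x\in\overline\Omega$ and $\varepsilon>0$, some strict curve joins $x$ to $\operatorname{int}S$ in time at most $T(x)+\varepsilon$.*

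*Proof.* Let $x\in S$ and $t>0$. For small $q\in\mathbb R^d$, the curve $r\mapsto W_r(x)+rq$, $r\in[0,t]$, is an integral curve of a smooth field $w+e(r)$ with $|e|<\eta_0$. It stays in $S$ by Lemma A.1(1). Hence $W_t(x)\in\operatorname{int}S$.

Thus $O:=W_{\varepsilon/2}^{-1}(\operatorname{int}S)$ is an open neighborhood of $S$. From a point of $O$ it suffices to follow $w$.

If $x\notin O$, take a solution $\gamma_0$ of the inclusion that reaches $S$ before time $T(x)+\varepsilon/2$. Stop it at a point of $O$ shortly before it first meets $S$. With $\pi_{F(\gamma)}$ the projection onto $F(\gamma)$, solve
$$\dot\gamma=(1-\lambda)\pi_{F(\gamma)}(\dot\gamma_0)+\lambda w(\gamma),\qquad\gamma(0)=x'.$$
Carathéodory's theorem applies, and $|\dot\gamma-\dot\gamma_0|\le\operatorname{Lip}(F)|\gamma-\gamma_0|+C\lambda$. If $\lambda>0$ and $|x'-x|$ are small, then $\gamma$ stays in $\Omega$, is strict, and ends in $O$. We continue it along $w$ for time $\varepsilon/2$.

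Since the construction works for all $x'$ near $x$, the function $T$ is upper semicontinuous. Lower semicontinuity follows from the compactness of the set of solutions of the inclusion. ∎

**Lemma A.3** (The stationary flow). *For every $\varepsilon>0$ there is $z\in w+C_c^\infty(\Omega;\mathbb R^d)$, with graph in $\mathcal G$, such that $\nu:=L-\operatorname{div}z$ is positive on $\overline\Omega$ and*
$$\int_\Omega T\nu\,dx\le\int_0^\infty g_L(s)\,ds+\varepsilon.$$

*Proof.* Put $f:=L-\operatorname{div}w$ and $F_0:=F-w$. Let $H_0\ge0$ be the support function of $F_0$, and let $\mathcal Z$ be the convex set of selections of $F_0$ in $C_c^\infty(\Omega;\mathbb R^d)$. Define
$$I:=\inf\Big\{\int_\Omega T(f-\operatorname{div}\zeta)\,dx:\ \zeta\in\mathcal Z,\ \operatorname{div}\zeta\le f\Big\}\ge0.$$
It suffices to prove $I\le\int_0^\infty g_L$. Indeed, we may then take $z=w+(1-\delta)\zeta$, with $\zeta$ nearly optimal and $\delta>0$ small.

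The constraint holds strictly in $C(\overline\Omega)$ at $\zeta=0$. By the Lagrange multiplier theorem for convex problems [11, Sect. 8.3], there is a finite measure $\lambda\ge0$ on $\overline\Omega$ with
$$I=\inf_{\zeta\in\mathcal Z}\int_{\overline\Omega}(f-\operatorname{div}\zeta)\,(T\,dx-d\lambda).$$
Let $u$ be the restriction of the measure $T\,dx-\lambda$ to $\Omega$. Since $f>0$,
$$0\le I\le\int_\Omega f\,du-\sup_{\zeta\in\mathcal Z}\int_\Omega\operatorname{div}\zeta\,du. \tag{A.1}$$
The set $\mathcal Z$ contains all test fields with $|\zeta|<\eta_0$. Hence $u$ is a function in $BV(\Omega)$, and $u\le T$.

Let $p:=-Du/|Du|$. We claim that the supremum in (A.1) equals $\int H_0(x,p)\,d|Du|$. It is clearly not larger. Conversely, choose a Borel selection $e$ of $F_0$ with $e\cdot p=H_0(x,p)$, and approximate it in $L^1(|Du|)$ by a field in $C_c(\Omega;\mathbb R^d)$. Projecting this field pointwise onto $F_0(x)$ keeps it in $C_c$ and does not increase the error. Multiplying by a constant slightly less than $1$ and mollifying gives an element of $\mathcal Z$. This proves the claim.

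Put $E_s:=\{u>s\}$. By the coarea formula [1, Thm. 3.40], for a.e. $s$ we have $p=n_{E_s}$ a.e. on $\Omega\cap\partial^*E_s$. Discarding the negative levels in (A.1), we get
$$I\le\int_0^\infty\Big(\int_{E_s}f\,dx-\int_{\Omega\cap\partial^*E_s}H_0(x,n_{E_s})\,d\mathcal H^{d-1}\Big)ds.$$
For $s>0$ we have $E_s\subseteq\Omega_s\Subset\Omega$. By Gauss–Green, the expression in parentheses equals $L|E_s|-P_F(E_s)$, which is at most $g_L(s)$. ∎

In the next two lemmas, $z\in w+C_c^\infty(\Omega;\mathbb R^d)$ has graph in $\mathcal G$, and $\nu:=L-\operatorname{div}z>0$ on $\overline\Omega$. We write $\Lambda:=\operatorname{Lip}(z)$ and $Z_t$ for the flow of $z$.

**Lemma A.4** (Divergence-free carriers). *Let $\gamma:[t_0,t_1]\to\mathbb R^d$ be strict, with $\gamma(t_1)\in\operatorname{int}S$. For every sufficiently small $\delta>0$ there are $\sigma>0$ and a feedback $\psi$, vanishing for $t\notin[t_0,t_1]$, such that:*

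1. *$\psi_t$ is divergence-free and supported in $\overline{B(\gamma(t),\delta)}$;*
2. *$z+\psi$ is strict;*
3. *every solution of $\dot x=z(x)+\psi_t(x)$ with $|x(t_0)-\gamma(t_0)|\le\sigma$ satisfies $|x(t)-\gamma(t)|<\delta$ on $[t_0,t_1]$ and $x(t_1)\in\operatorname{int}S$.*

*Proof.* Let $\kappa>0$. Since $\int_0^1ds/s=\infty$, there is a smooth $\phi:[0,\infty)\to[0,1]$ with $|s\phi'(s)|\le\kappa$, equal to $1$ on some $[0,s_0]$ and to $0$ on $[1,\infty)$. With $\hat y=y/|y|$, define the matrix field
$$K(y):=\phi(|y|)\,\mathrm{Id}+\frac{|y|\phi'(|y|)}{d-1}\,(\mathrm{Id}-\hat y\otimes\hat y).$$
For each $e\in\mathbb R^d$, the field $K(y)e$ is smooth and divergence-free. Indeed, its two terms have divergences $\phi'\,\hat y\cdot e$ and $-\phi'\,\hat y\cdot e$. Set
$$\psi_t(x):=K\Big(\frac{x-\gamma(t)}\delta\Big)\big(\dot\gamma(t)-z(\gamma(t))\big).$$
Property (1) is clear.

For $|x-\gamma(t)|\le\delta$, the pair $(x,z(x)+\psi_t(x))$ lies within $C(\kappa+\delta)$ of
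$$\big(\gamma,\ (1-\phi)z(\gamma)+\phi\dot\gamma\big).$$
The latter pairs belong to a compact subset of $\mathcal G$ that is independent of $\kappa$ and $\delta$. This gives (2) for small $\kappa$ and $\delta$.

While $|x-\gamma|\le s_0\delta$, we have $\dot x-\dot\gamma=z(x)-z(\gamma)$. So (3) holds with $\sigma=s_0\delta e^{-\Lambda(t_1-t_0)}$, provided $B(\gamma(t_1),\delta)\subseteq S$. ∎

**Lemma A.5** (Collecting the excess mass). *Set*
$$\widetilde M(t):=e^{-Lt}|\Omega|+\int_0^te^{-L(t-s)}\int_{\Omega_s}\nu\,dx\,ds.$$
*For all $t^*>0$ and $\varepsilon\in(0,1)$ there is a strict feedback $v$ with $N_v\le\widetilde M+C\varepsilon$ on $[0,t^*]$. The constant $C$ depends only on $L$, $|\Omega|$ and $\max_{\overline\Omega}\nu$.*

*Proof.* Choose $\eta>0$ such that $(x,z(x)+e)\in\mathcal G$ whenever $x\in\overline\Omega$ and $|e|\le\eta$. Then choose $\ell\in(0,\varepsilon]$ and $R>0$ so small that
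$$(1-e^{-2d\Lambda\ell})|\Omega|<\varepsilon,\qquad2\Lambda R\le\eta,\qquad2R\le\varepsilon\eta\ell,$$
and that $\nu$ and $T$ oscillate by at most $\varepsilon$ on subsets of $\overline\Omega$ of diameter at most $2R+\ell\|z\|_\infty$. Cover $[0,t^*]$ by finitely many periods $I_k=[k\ell,(k+1)\ell]$.

*Step 1: balls and curves.* We choose finitely many moving balls and strict curves for each period, by induction on $k$. Let $\Gamma$ be the set of points $Z_{k\ell-t}(\gamma(t))$, where $\gamma$ is a curve chosen for an earlier period and $t\in I_k$ is in its domain. This set is compact, and it is null because $d\ge2$.

The open set $Z_{-\ell}(\Omega)\setminus\Gamma$ has measure at least $e^{-d\Lambda\ell}|\Omega|$. By Vitali's theorem, it contains finitely many disjoint closed balls $\overline{B(p_i,e^{\Lambda\ell}R_i)}$ with
$$R_i\le R,\qquad\sum_i|B(p_i,R_i)|\ge|\Omega|-\varepsilon.$$
For $t\in I_k$, put $p_i(t):=Z_{t-k\ell}(p_i)$ and $B_i(t):=\overline{B(p_i(t),R_i)}$. Then
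$$B_i(t)\subseteq Z_{t-k\ell}\big(\overline{B(p_i,e^{\Lambda\ell}R_i)}\big).$$
So at each time $t\in I_k$ these balls are disjoint and avoid the earlier curves. They lie in $\Omega$, because $z$ leaves $S$ invariant.

Let $t_0=(k+1)\ell$ and $q_i:=p_i(t_0)$. By Lemma A.2, choose a strict curve $\gamma_i$ that leaves $q_i$ at time $t_0$ and ends in $\operatorname{int}S$ within time $T(q_i)+\varepsilon$. These properties persist if we add $(t-t_0)q$ to $\gamma_i$, with $q$ small. The modified curve meets another curve $\gamma$ at a time $t>t_0$ only if
$$q=\frac{\gamma(t)-\gamma_i(t)}{t-t_0}.$$
Such vectors $q$ form a null set, again because $d\ge2$. There is no meeting at time $t_0$, by the choice of the balls. Treating the $\gamma_i$ one at a time, we ensure that no two curves are ever at the same point at the same time. This completes the induction.

*Step 2: the feedback.* There are finitely many balls and curves. We may therefore apply Lemma A.4 to every curve with $\delta$ so small that, at each time, the closed $\delta$-balls around the curves are disjoint from each other and from the balls $B_i(t)$ in use. The balls of period $k$ are in use for $k\ell\le t<(k+1)\ell$.

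For a ball of period $k$, let $a_i>0$ be the minimum of $\nu$ on $\bigcup_{t\in I_k}B_i(t)$. The function
$$s\mapsto\frac{a_i(R_i^d-s^d)}{d\,s^{d-1}}$$
decreases from $+\infty$ to $0$ on $(0,R_i]$. Let $\rho_i$ be the point where it equals $\eta$. Take $\sigma>0$ smaller than every $\rho_i$ and than every constant $\sigma$ supplied by Lemma A.4. For $0<|y|\le R_i$, define
$$\xi_i(y):=-\min\Big\{\frac{\eta|y|}\sigma,\ \eta,\ \frac{a_i(R_i^d-|y|^d)}{d\,|y|^{d-1}}\Big\}\frac y{|y|},$$
and let $\xi_i:=0$ elsewhere. This field is Lipschitz, and $|\xi_i|\le\eta$. Its divergence is nonpositive for $|y|<\rho_i$ and equals $a_i$ for $\rho_i<|y|<R_i$.

Let $v_t(x)$ be the sum of $z(x)$, all the carriers $\psi_t(x)$, and the fields $\xi_i(x-p_i(t))$ of the balls in use. The perturbations have disjoint supports and $a_i\le\nu$ on $B_i(t)$, so $v$ is strict.

Put $\nu_r:=L-\operatorname{div}v_r\ge0$, and call $C_i(r):=\overline{B(p_i(r),\rho_i)}$ the *core* of $B_i(r)$. For a.e. $r$ we have:

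- $\nu_r=\nu$ a.e. outside the balls $B_i(r)$;
- $\nu_r=\nu-a_i\le\varepsilon$ a.e. in $B_i(r)\setminus C_i(r)$;
- $\int_{B_i(r)}\nu_r=\int_{B_i(r)}\nu$, since $\xi_i$ vanishes on the boundary of the ball.

*Step 3: the estimate.* Call $r$ *good* if $k\ell\le r\le(k+1-\varepsilon)\ell$ for some $k$. Let $r$ be good and $x\in C_i(r)$. During the rest of the period, $y(t):=X_{r,t}(x)-p_i(t)$ satisfies
$$\frac d{dt}|y|\le\Lambda R-\eta\le-\frac\eta2\qquad\text{whenever }\sigma\le|y|\le\rho_i.$$
Since $2R/\eta\le\varepsilon\ell$, we have $|y|\le\sigma$ at time $(k+1)\ell$. By Lemma A.4, the carrier of $\gamma_i$ then takes the trajectory into $S$ by time $r+T(q_i)+2\varepsilon$.

Consequently, if $A_{r,t}$ meets $C_i(r)$, then $t-r<T(q_i)+2\varepsilon$. By the oscillation bound on $T$, this forces $B_i(r)\subseteq\Omega_{t-r-3\varepsilon}$.

Split $A_{r,t}$ into its parts in the balls whose core it meets, in the other balls, and outside all balls. For a.e. good $r$, the three properties of $\nu_r$ give
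$$\int_{A_{r,t}}\nu_r\le\int_{\Omega_{t-r-3\varepsilon}}\nu+\varepsilon|\Omega|+\varepsilon\max_{\overline\Omega}\nu.$$
For the other times we use $\int_{A_{r,t}}\nu_r\le\int_\Omega\nu_r=\int_\Omega\nu$. The integral of $e^{-Lr}$ over those times is at most $\varepsilon/L$. Finally,
$$\int_0^\infty\Big(\int_{\Omega_{s-3\varepsilon}}\nu-\int_{\Omega_s}\nu\Big)ds=3\varepsilon\int_\Omega\nu.$$
Inserting these estimates in (3.1) proves the lemma. ∎

**Lemma A.6** (Removing the residual mass). *There are $\bar t>0$ and finitely many smooth admissible feedbacks $\bar v^1,\dots,\bar v^J$, equal to $w$ near $t=0$ and $t=\bar t$, such that each point of $\overline\Omega$ is sent into $S$ at time $\bar t$ by at least one of them.*

*Proof.* Let $\bar t:=\max T+1$ and $x\in\overline\Omega$. Lemma A.2, and Lemma A.4 with $z=w$, give a strict feedback sending $x$ into $\operatorname{int}S$ by time $\bar t$. Its flow consists of homeomorphisms preserving $S$, so the trajectory remains in $\operatorname{int}S$. A smooth approximation from Lemma A.1 has the same property for all initial points near $x$. Compactness of $\overline\Omega$ concludes the proof. ∎

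*Proof of Theorem 3.4(2).* Fix $\varepsilon>0$ and take $z$ from Lemma A.3. The function $\widetilde M$ of Lemma A.5 tends to $0$ at infinity, and
$$\int_0^\infty\widetilde M\,dt=\frac1L\Big(|\Omega|+\int_\Omega T\nu\,dx\Big)\le\int_0^\infty M_L\,dt+\frac\varepsilon L.$$
Choose $t^*$ with $\widetilde M(t^*)\le\varepsilon$. Apply Lemma A.5 with a sufficiently small error, and then Lemma A.1. We obtain a smooth admissible $v$, equal to $w$ near $t^*$, with
$$\int_0^{t^*}N_v\,dt\le\int_0^\infty\widetilde M\,dt+\varepsilon,\qquad N_v(t^*)\le2\varepsilon.$$

We redefine $v$ after $t^*$ on consecutive intervals of length $\bar t$. On each interval we use the time translate of whichever $\bar v^j$ removes the most remaining mass. By Lemma A.6, it removes at least the fraction $1/J$. The resulting feedback is smooth and admissible, and
$$\int_{t^*}^\infty N_v\,dt\le\bar t\,N_v(t^*)\sum_{k\ge0}(1-1/J)^k\le2J\bar t\,\varepsilon.$$
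The constants $J$ and $\bar t$ do not depend on $\varepsilon$. By part (1), $\Delta:=N_v-M_L$ is nonnegative, and so
$$\|\Delta\|_{L^1(0,\infty)}\le(1+L^{-1}+2J\bar t)\,\varepsilon.$$

It remains to obtain the uniform bound. The function $N_v$ is nonincreasing, and $M_L'=g_L-LM_L\ge-L|\Omega|$ a.e. Thus $\Delta(s)\ge\Delta(t)-L|\Omega|(t-s)$ for $s\le t$. Together with $\Delta(0)=0$, this gives
$$\|\Delta\|_\infty^2\le2L|\Omega|\,\|\Delta\|_{L^1}.$$
Letting $\varepsilon\to0$ completes the proof. ∎

## References

[1] L. Ambrosio, N. Fusco and D. Pallara, *Functions of Bounded Variation and Free Discontinuity Problems*. Oxford University Press (2000).

[2] P. Angulo Ardoy and L. Guijarro, Cut and singular loci up to codimension 3. *Ann. Inst. Fourier* **61** (2011); arXiv:0806.2229.

[3] G. Cavagnari, A. Marigonda and B. Piccoli, Averaged time-optimal control problem in the space of positive Borel measures. *ESAIM: COCV* **24** (2018) 721–740.

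[4] M. Duprez, M. Morancey and F. Rossi, Approximate and exact controllability of the continuity equation with a localized vector field. *SIAM J. Control Optim.* **57** (2019); arXiv:1710.09287.

[5] M. Duprez, M. Morancey and F. Rossi, Minimal time for the continuity equation controlled by a localized perturbation of the velocity vector field. *J. Differential Equations* **269** (2020); arXiv:1810.06001.

[6] D. Gale, Transient flows in networks. *Michigan Math. J.* **6** (1959) 59–63.

[7] D. Grieser, The first eigenvalue of the Laplacian, isoperimetric constants, and the Max Flow Min Cut Theorem. *Arch. Math.* **87** (2006) 75–85.

[8] B. Kawohl and T. Lachand-Robert, Characterization of Cheeger sets for convex subsets of the plane. *Pacific J. Math.* **225** (2006) 103–118.

[9] K. Kunisch and D. Vásquez-Varas, Smooth approximation of feedback laws for infinite horizon control problems with non-smooth value functions. arXiv:2312.11981.

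[10] G.P. Leonardi and G. Saracco, Minimizers of the prescribed curvature functional in a Jordan domain with no necks. *ESAIM: COCV* **26** (2020) 76.

[11] D.G. Luenberger, *Optimization by Vector Space Methods*. Wiley, New York (1969).

[12] E. Minieka, Maximal, lexicographic, and dynamic network flows. *Oper. Res.* **21** (1973) 517–527.

[13] R. Nozawa, Max-flow min-cut theorem in an anisotropic network. *Osaka J. Math.* **27** (1990) 805–842.

[14] T. Rivière and S. Serfaty, Limiting domain wall energy for a problem related to micromagnetics. *Comm. Pure Appl. Math.* **54** (2001) 294–338.

[15] G. Strang, Maximal flow through a domain. *Math. Programming* **26** (1983) 123–143.
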